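# Possible Winners Are Hard to Compute for Every Majority-Graph Rule That Selects from the Top Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider elections in which agents reveal only partial orders and the outcome is determined by pairwise majority votes without ties. For several such rules, it is known to be hard to decide whether a candidate can still win. We show that no design of the agenda avoids this. For *every* rule that depends only on the majority graph and selects from its top cycle, the possible winner problem is NP-hard under Turing reductions, with unweighted agents and an unbounded number of candidates. This covers every family of agendas and every Pareto-efficient majority-graph rule.

The top cycle condition cannot be weakened to Condorcet consistency. Using a dictatorship theorem for incomplete profiles, we decide in polynomial time whether some completion of an unweighted profile lacks a Condorcet winner. This gives a Condorcet-consistent rule whose possible winners are easy to compute without weights.

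Finally, with weights and a fixed number of candidates, we show that asking whether some completion has a given majority-graph property is either answered exactly by the incomplete majority graph or NP-complete. This settles two questions of Pini, Rossi, Venable and Walsh.

## Introduction

A group of agents often has to reason about a decision before all of their preferences are known. A basic task is then to find the *possible winners*, the candidates that win for some way of filling in what is missing. These are the candidates on which further elicitation should concentrate.

In sequential majority voting, the outcome also depends on the agenda, the tree that schedules the pairwise votes. Pini et al. (2008) studied the two sources of uncertainty together. They showed that it is easy to decide whether a candidate can become a Condorcet winner. With weighted agents, they showed that it is hard to decide whether a candidate can win in some agenda, or in some balanced agenda. Later work proved hardness without weights for particular fixed agendas and for other rules based on majorities, each by its own reduction.

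These results leave a designer with many options. One could use a tree of an unusual shape, allow a carefully chosen family of trees, or choose the tree after seeing the majority graph. Does any of these options make possible winners easy to compute?

In this paper we show that none does, unless P = NP. Our main theorem concerns unweighted agents and an unbounded number of candidates. It assumes only that the winners depend on the majority graph and that each of them could win in some agenda. The rule need not be neutral, monotone or efficiently computable. Since we know so little about the rule, we do not construct a hard instance in advance. Instead, we use a supposed algorithm for possible winners to move through a sequence of majority graphs, until it is forced to solve an NP-complete problem.

We then show that Condorcet consistency alone does not imply hardness for unweighted agents. The key is a result in the spirit of Arrow's theorem. If every completion has a Condorcet winner, and at least three candidates can be that winner, then one agent decides all comparisons among those candidates.

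Finally, for weighted agents and a fixed number of candidates, we classify all properties of the majority graph. As an application, we determine the complexity of strong possible and fair strong possible winners, which Pini et al. (2008) left open.

## Background

**Preferences.** Let $\Omega$ be a set of $m$ candidates. Each agent reveals a strict partial order on $\Omega$. We write $x\,?\,y$ if the pair $x,y$ is *unrevealed*. A *completion* of a partial order is a total order containing it. We use three elementary facts.

- **(F1)** If $x\,?\,y$, some completion ranks $x$ immediately above $y$.
- **(F2)** Some completion ranks $x$ above every $y$ with $x\,?\,y$. Some completion ranks $x$ below every such $y$.
- **(F3)** Any completion can be turned into any other by swaps of adjacent candidates, where each swap corrects a pair on which the two disagree. All the intermediate orders are completions.

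**Profiles.** A *profile* $P$ lists the agents' partial orders. A completion of $P$ completes each of them. In a *weighted* profile, the agents have positive integer weights written in binary. In an *unweighted* profile, all weights are 1. The total weight of the electorate is always assumed to be odd.

In a complete profile, the *margin* of $(x,y)$ is the weight voting $x>y$ minus the weight voting $y>x$. We say that $x$ *beats* $y$ if this margin is positive.

**Lemma 1** (McGarvey 1953; Debord 1987). *Every antisymmetric assignment of integers of the same parity to pairs of distinct candidates is the list of margins of some collection of total orders. The number of orders has that same parity. The collection can be built in time polynomial in $m$ and the largest margin, or in $m$ and its logarithm if weights are allowed.*

Indeed, we can start from one order or from none. The two orders $(x,y,\text{rest})$ and $(\text{rest reversed},x,y)$ add 2 to the margin of $(x,y)$ and affect no other pair.

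**Majority graphs.** The *majority graph* $M(P)$ has an edge $x\to y$, with *tail* $x$ and *head* $y$, if more than half of the total weight has revealed $x>y$. A pair without an edge is *open*. A completion of a graph orients its open pairs, and the result is a *tournament*. The majority graph of a complete profile is a tournament.

**Sequential majority voting.** An *agenda* is a binary tree with one leaf for each candidate. At each internal node, the winners of the two subtrees meet in a majority vote. An agenda is *balanced* if the depths of its leaves differ by at most one.

The *top cycle* $TC(T)$ of a tournament $T$ is the set of candidates that reach all others by directed paths. It is exactly the set of candidates that win in some agenda (Miller 1977). Each of its members beats each non-member. It has at least three members unless there is a *Condorcet winner*, that is, a candidate that beats all others.

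**Rules and winners.** A *majority-graph rule* $f$ assigns a nonempty set $f(T)$ of winners to every tournament $T$ on $\{1,\dots,m\}$, for every $m$.

- It *selects from the top cycle* if $f(T)\subseteq TC(T)$ for all $T$.
- It is *Condorcet-consistent* if a Condorcet winner, when there is one, is the only winner.
- It is *Pareto-efficient* if it never selects a candidate to which all agents prefer the same other candidate.

**Definition 1.** *A candidate $A$ is a possible winner for $f$ and $P$ if $A\in f(M(R))$ for some completion $R$ of $P$. We write $\mathrm{PW}(f)$ for the problem of deciding this, given $P$ and $A$.*

We also use three sets defined by Pini et al. (2008).

- The *weak Condorcet winners* $WC(P)$ are the Condorcet winners of completions of $P$. By (F2), they are the candidates with no incoming edge in $M(P)$.
- The *strong possible winners* $SP(P)$ are the candidates that, in every completion, win in some agenda.
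- The *fair strong possible winners* $FSP(P)$ are defined in the same way with balanced agendas.

**Example 1.** Let there be three candidates and one agent, who has revealed nothing. Then $M(P)$ has no edges and can be completed to a cycle, but no completion of $P$ induces a cycle. With three such agents, the majority graph is the same and the cycle can be induced.

## Complexity of determining possible winners

Profiles in this section are unweighted. The numbers of agents and of candidates are part of the input.

**Theorem 1.** *Let $f$ be any majority-graph rule that selects from the top cycle. Then $\mathrm{PW}(f)$ is NP-hard under polynomial-time Turing reductions. This holds even if each agent leaves at most 16 pairs unrevealed.*

We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson 1979). Fix an instance with ground set $\{1,\dots,N\}$, where $N=3q$, and triples $S_1,\dots,S_t$. The question is whether $q$ of the triples are pairwise disjoint.

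We first show that this instance can be attached to many sets of edges of a tournament while all other edges stay fixed.

**Definition 2.** *A probe in a tournament $T$ consists of an edge $e_0=(z\to z')$ and edges $e_i=(a_i\to b_i)$, for $1\le i\le N$, such that:*

1. *no candidate is both a head and a tail among $e_1,\dots,e_N$;*
2. *$z$ lies on none of $e_1,\dots,e_N$, and $z'$ is the head of none of them;*
3. *each of $e_1,\dots,e_N$ has an endpoint that lies on no other edge of the probe.*

**Lemma 2.** *Given $T$ and a probe, we can build in polynomial time a profile $P$, with at most 16 unrevealed pairs per agent, such that:*

1. *the majority graph of every completion of $P$ agrees with $T$ outside the probe;*
2. *some completion has majority graph $T$ if and only if there is an exact cover.*

**Proof:** For each triple $S_j$ we create an agent $j$ who reveals two chains:

- $U_j$ consists of the heads $b_i$ with $i\in S_j$, in any order, followed by $z$;
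- $V_j$ consists of $z'$, followed in any order by the tails $a_i\neq z'$ with $i\in S_j$.

The chains are disjoint by the first two conditions on a probe. The agent ranks all remaining candidates in a fixed order below both chains. The unrevealed pairs are thus those with one member in each chain, and there are at most 16 of them. By the third condition, the probe edges among these pairs are exactly $e_0$ and the $e_i$ with $i\in S_j$.

In the *default* completion, each agent $j$ puts all of $V_j$ above all of $U_j$. Using Lemma 1, we add agents with total orders so that the default completion has the following overall margins:

| Pair | Margin |
|---|---|
| $(z,z')$ | $1-2q$ |
| $(a_i,b_i)$, for $1\le i\le N$ | $3$ |
| every other edge of $T$ | $2t+1$ |

The margins required from the added agents all have the parity of $t+1$. Hence Lemma 1 applies and the total number of agents is odd.

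The $t$ incomplete agents can lower a margin by at most $2t$. This proves the first statement.

Suppose there is an exact cover. Let its $q$ agents put $U_j$ above $V_j$, and let the others keep the default. Every probe edge then has margin 1, so the majority graph is $T$.

Conversely, suppose a completion induces $T$. Let $J$ be the set of incomplete agents who vote $z>z'$. Since $z$ beats $z'$, we have $|J|\ge q$. Each $j\in J$ has all of $U_j$ above all of $V_j$, and so votes $b_i>a_i$ for every $i\in S_j$. The default already gives $e_i$ the support of every agent who left that pair unrevealed. If $i$ belonged to two triples indexed by $J$, the margin of $e_i$ would therefore be at most $3-4<0$. Hence these triples are pairwise disjoint. $\Box$

The lemma alone does not give a reduction, because a candidate may still win after some probe edges are reversed. We turn this possibility into a way of making progress.

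**Lemma 3.** *Suppose we are given $T$, a winner $A\in f(T)$ and a probe. In polynomial time, with an oracle for $\mathrm{PW}(f)$, we can either decide the exact cover instance, or find a tournament $T'$ with $A\in f(T')$ that is obtained from $T$ by reversing a nonempty set of probe edges.*

**Proof:** Ask whether $A$ is a possible winner for the profile of Lemma 2. If not, no completion induces $T$, so there is no exact cover.

Otherwise, we find a completion in which $A$ wins. To do so, repeatedly take an unrevealed pair of some agent and try both orientations, closing transitively. Keep one for which the oracle still answers yes. This never increases the number of unrevealed pairs.

If the resulting completion induces $T$, there is an exact cover. If not, its majority graph is the required $T'$. $\Box$

We now choose the probes so that reversals destroy the paths by which $A$ reaches the other candidates.

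**Proof of Theorem 1:** Put $K=4N^2$ and $m=3K^2$. Divide the candidates into three sets of size $K^2$. Take a tournament $T$ in which these sets beat one another cyclically, with arbitrary edges inside each set. Find a winner $A\in f(T)$ by querying the oracle on a complete profile that induces $T$. Name the sets $L_0,L_1,L_2$ so that $A\in L_0$ and every member of $L_2$ beats every member of $L_0$.

The algorithm maintains a tournament $T$ and a partition of the candidates into nonempty *layers* $L_0,\dots,L_r$, with $r\ge2$. Its invariant is that

- $A\in f(T)$ and $A\in L_0$;
- no edge goes from $L_i$ to $L_j$ when $j\ge i+2$.

Call an edge from $L_i$ to $L_{i+1}$ *forward*. Since $A\in TC(T)$, there is a path from $A$ to $L_r$. Hence a forward edge leaves each of $L_0,\dots,L_{r-1}$. Let $E$ be the set of forward edges whose tail is not in $L_0$. Then

$$|E|\ge r-1. \tag{1}$$

In each round, the algorithm performs one of two steps.

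*Reversal step, if $|E|\ge K$.* Choose a forward edge $e_0=(z\to z')$ from $L_0$ to $L_1$. No edge of $E$ contains $z$, and none has head $z'$. We extend $e_0$ to a probe with $N$ edges of $E$ as follows.

- If $N+1$ edges of $E$ have a common tail, take $N$ of them.
- Otherwise, if $N+1$ edges of $E$ have a common head, take $N$ of them whose tails differ from $z'$.
- Otherwise, every candidate lies on at most $2N$ edges of $E$. Greedily choose $N$ edges with no endpoint in common. Each choice removes at most $4N$ edges, so $|E|\ge4N^2$ suffices.

In each case Definition 2 is satisfied. Apply Lemma 3. If it decides the instance, stop. Otherwise replace $T$ by $T'$. Only forward edges have been reversed, so the invariant holds and the number of forward edges has decreased.

*Splitting step, if $|E|<K$.* Let $Z$ be the set of candidates in $L_r$ that lose to some member of $L_{r-1}$. Since $r\ge 2$, the edges from $L_{r-1}$ to $L_r$ belong to $E$. Thus $1\le |Z|<K$. Replace the last layer by two layers, first $Z$ and then $L_r\setminus Z$. No edge goes from $L_0\cup\dots\cup L_{r-1}$ to $L_r\setminus Z$. So the invariant holds, provided that $L_r\setminus Z$ is nonempty.

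By (1), a splitting step can start only when $r\le K$. Initially $r=2$, and each splitting step increases $r$ by one. There are therefore at most $K-1$ splitting steps. Each takes fewer than $K$ candidates from the last layer, which starts with $K^2$. So the last layer never becomes empty.

There are also fewer than $m^2$ consecutive reversal steps, since each decreases the number of forward edges. The number of rounds is thus $O(Km^2)$. One of the two steps always applies, so the algorithm can end only by deciding the exact cover instance. $\Box$

The theorem applies however the agenda is obtained from the majority graph.

**Corollary 1.** *For each tournament $T$, let $\mathcal A(T)$ be any nonempty set of agendas. It is NP-hard, under Turing reductions, to decide whether an unweighted profile has a completion $R$ in which a given candidate wins in some agenda of $\mathcal A(M(R))$.*

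**Proof:** The winners of the agendas in $\mathcal A(T)$ form a nonempty subset of $TC(T)$. $\Box$

Special cases are all agendas, all balanced agendas, and one fixed agenda of any shape for each $m$. The same argument covers trees in which candidates may occupy several leaves, as long as each occupies at least one. Theorem 1 also covers the Copeland, Slater, Banks, uncovered, minimal covering and bipartisan sets, with any tie-breaking that depends only on the tournament.

The hardness also follows from an axiom that does not mention agendas.

**Corollary 2.** *If $\mathrm{P}\ne\mathrm{NP}$, no Pareto-efficient majority-graph rule has a polynomial-time possible winner problem.*

**Proof:** Such a rule selects from the top cycle. This follows from Brandt, Geist, and Harrenstein (2016), and we include a short argument.

Let $A\notin TC(T)$ and $B\in TC(T)$. Then $B$ beats $A$ and everything that $A$ beats. Take a complete profile inducing $T$ on $\Omega\setminus\{A\}$, and insert $A$ immediately below $B$ in every order. The only pairs that disagree with $T$ are the pairs $\{A,x\}$ for which $B\to x\to A$ in $T$. For each of them, add sufficiently many copies of the two orders $(B,x,A,\text{rest})$ and $(\text{rest reversed},B,x,A)$. These only strengthen edges of $T$. The result induces $T$, and every agent prefers $B$ to $A$. So $A\notin f(T)$. $\Box$

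## Condorcet winners and the influence of the agenda

Selecting from the top cycle implies Condorcet consistency. We now show that this weaker property does not suffice for Theorem 1. The central question is whether some completion has no Condorcet winner. Equivalently, we ask whether the choice of agenda can still affect the outcome.

Call an agent a *dictator on* a set $W$ if, in every completion, the majority graph restricted to $W$ coincides with that agent's order.

**Theorem 2.** *Let $P$ be a weighted or unweighted profile in which every completion has a Condorcet winner. If $|WC(P)|\ge3$, then some agent is a dictator on $WC(P)$.*

**Proof:** Every completion of the restriction of $P$ to $WC(P)$ extends to a completion of $P$, whose Condorcet winner lies in $WC(P)$. We may therefore assume that $\Omega=WC(P)$. All pairs are then open.

In a completion, an agent $v$ is *pivotal* on a pair if the margin of the other agents on that pair is smaller in absolute value than $v$'s weight. A set $X$ of at least two candidates is a *block* of $v$ if

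- its members are consecutive in $v$'s order, and
- $v$ has left every pair in $X$ unrevealed and is pivotal on it.

Thus $v$ can reorder $X$ freely. The edges inside $X$ follow the new order, and no other edge changes. Call the candidates not in $X$ *outsiders*. A block is *dominant* if each member beats each outsider.

*Step 1: a block is dominant if every outsider loses to at least one member.* Suppose that an outsider $c$ beats a member $a$. Let $v$ put $a$ first in the block. Then $a$ loses to $c$, the other members lose to $a$, and each outsider loses to a member. This completion has no Condorcet winner, a contradiction.

*Step 2: a dominant block exists.* By (F3), we can pass by adjacent swaps between two completions with different Condorcet winners. At some swap the Condorcet winner changes, say from $a$ to $b$. The swapped pair must be $\{a,b\}$, and it is a dominant block of the agent who swapped it.

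Fix a dominant block $X$ of largest size over all completions and all agents. Say it is a block of $v$ in the completion $R$.

When $X$ is consecutive in the order of an agent $u$, a *move for $u$* is one of the following changes from one completion to another:

- another agent swaps two adjacent candidates;
- $u$ swaps two adjacent outsiders, or reorders $X$;
- $u$ moves an outsider adjacent to $X$ to the other side of $X$.

Any two completions in which $u$ ranks $X$ consecutively are connected by such moves, changing only votes on which they disagree. This is (F3), with $X$ treated as one candidate in $u$'s order.

*Step 3: if $X$ is a dominant block of $u$ before a move for $u$, and a block of $u$ after it, then it remains dominant.* Otherwise, by Step 1, some outsider $c$ now beats all of $X$. At least two edges between $c$ and $X$ have changed, so the move took $c$ across $X$ in $u$'s order. Hence $u$ left all pairs between $c$ and $X$ unrevealed and is pivotal on them. So $X\cup\{c\}$ is a block. It is dominant by Step 1, contradicting the maximality of $|X|$.

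*Step 4: $|X|\ge3$.* Suppose $X=\{b,c\}$. We claim that $X$ is dominant whenever it is a block, of any agent $u$ in any completion $R'$.

By (F1), there is a completion $R_1$ in which everyone votes on $\{b,c\}$ as in $R$, and everyone with $b\,?\,c$ ranks the two adjacently. Pass from $R$ to $R_1$ by moves for $v$. No vote on $\{b,c\}$ changes, so $X$ remains a block of $v$. By Step 3 it remains dominant.

Next swap $b$ and $c$ for each agent whose vote on this pair differs from that in $R'$. These are adjacent swaps, so no other pair is affected. Now $X$ is a dominant block of $u$. Finally, pass to $R'$ by moves for $u$, again changing no vote on $\{b,c\}$. Step 3 proves the claim.

Take a third candidate $a$ and a completion in which $a$ is the Condorcet winner. Without loss of generality, $b$ beats $c$ there. By (F2) and (F3), pass by adjacent swaps to a completion in which every agent ranks $b$ as low as the revealed preferences allow. Since $b$ never rises, $a$ beats $b$ throughout. At the end $c$ beats $b$, because this pair is open. At the swap where its edge changes, $\{b,c\}$ is a block that is not dominant. This contradicts the claim.

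*Step 5: $X$ is a dominant block of $v$ in every completion in which $v$ ranks $X$ consecutively.* By Step 3, it suffices to show that, while $X$ is a dominant block of $v$, no move for $v$ can stop it from being a block.

This could happen only if another agent swaps two members $a,b$ of $X$ and $v$ ceases to be pivotal on them. Say that $a$ then beats $b$ however $v$ votes. Agent $v$ is still pivotal on the other pairs in $X$, and the members of $X$ still beat all outsiders. Take a third member $c$, and let $v$ begin the order of $X$ with $b,c,a$. Then $b$ loses to $a$, $a$ loses to $c$, and every other candidate loses to $b$. There is no Condorcet winner, a contradiction.

*Step 6: $X=\Omega$.* Suppose $c$ is an outsider. If $v$ has revealed $b>c$ for some $b\in X$, choose this $b$ and keep $v$'s order from $R$. Otherwise choose any $b\in X$. In this case move $c$, together with everything $v$ has revealed to be above $c$, to the top of $v$'s order, preserving their relative order.

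In both cases $X$ remains consecutive, and $v$ votes $b>c$ only if this was revealed. Let every other agent also vote $b>c$ only if this was revealed. The pair is open, so $c$ beats $b$. This contradicts Step 5.

Thus $X=\Omega$. By Step 5, $v$ is pivotal on all pairs in every completion, and so is a dictator. $\Box$

**Example 2.** The bound of three is needed. Let three agents rank $C$ last and leave the pair $A,B$ unrevealed. Every completion has $A$ or $B$ as its Condorcet winner, but nobody is a dictator on $\{A,B\}$.

**Theorem 3.** *Given an unweighted profile $P$, we can decide in polynomial time whether some completion has no Condorcet winner.*

**Proof:** Let there be $n$ agents, and compute $W=WC(P)$ from $M(P)$. A completion has no Condorcet winner exactly when each member of $W$ loses to somebody.

Suppose $|W|\le2$. Try every way of choosing an opponent for each member of $W$. Each choice gives at most two comparisons that must obtain a majority. An agent can support a subset of these comparisons exactly when adding them to the agent's partial order creates no cycle. Dynamic programming over the agents, with at most two counters in $\{0,\dots,n\}$, decides whether all the required majorities can be obtained together.

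Suppose $|W|\ge3$. An agent $v$ is a dictator on $W$ exactly when, for each pair in $W$, $v$ has left it unrevealed and $(n-1)/2$ other agents have revealed each orientation. This is easy to test. If there is no dictator, the answer is yes by Theorem 2.

If $v$ is a dictator, only $v$'s favorite member of $W$ can be the Condorcet winner of a completion. So the answer is yes exactly when there are $d\in W$, $z\notin W$ and a completion in which $v$ ranks $d$ first in $W$ and $z$ beats $d$. We test each pair $d,z$. Let every other agent vote $z>d$ whenever this is allowed. By (F2), $v$ can rank $d$ first in $W$. An acyclicity test tells us whether $v$ can vote $z>d$ at the same time. It remains to count the votes for $z>d$. $\Box$

**Corollary 3.** *There is a Condorcet-consistent majority-graph rule whose possible winners can be computed in polynomial time for unweighted profiles. The rule can be chosen to be neutral, or to be single-valued.*

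**Proof:** Select the Condorcet winner if there is one, and otherwise select all candidates. The set of possible winners is $\Omega$ if some completion has no Condorcet winner, and $WC(P)$ otherwise. For a single-valued rule, select a fixed default candidate when there is no Condorcet winner. The possible winners are then $WC(P)$, together with the default if some completion has no Condorcet winner. $\Box$

## Weighted profiles and majority graphs

We now fix $\Omega$ and allow weights. For a set $Y$ of tournaments on $\Omega$, let $\mathrm{Poss}(Y)$ be the problem of deciding whether a weighted profile has a completion whose majority graph is in $Y$. Possible winner problems have this form. So do the complements of *necessary winner* problems, which ask whether a candidate wins in every completion.

We say that *majority graphs are exact for $Y$* if, for every profile $P$, such a completion exists whenever $M(P)$ has a completion in $Y$. The converse implication always holds.

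Let $G$ be a possibly incomplete majority graph and $O$ a total order. Write $G[O]$ for the tournament obtained by orienting the open pairs of $G$ according to $O$.

**Definition 3.** *An obstruction for $Y$ consists of a graph $G$ and a partial order $\tau$ that leaves all open pairs of $G$ unrevealed, such that some completion of $G$ is in $Y$, but $G[O]\notin Y$ for every completion $O$ of $\tau$.*

**Theorem 4.** *Fix $\Omega$ and $Y$. If $Y$ has no obstruction, majority graphs are exact for $Y$ and $\mathrm{Poss}(Y)$ is polynomial. If $Y$ has an obstruction, majority graphs are not exact for $Y$ and $\mathrm{Poss}(Y)$ is NP-complete.*

**Proof:** Suppose there is no obstruction, and let $T\in Y$ complete $M(P)$. Take an incomplete agent, with partial order $\tau$. Obtain $G$ from $T$ by deleting the edges whose pairs are both open in $M(P)$ and unrevealed in $\tau$. Since $(G,\tau)$ is not an obstruction, $G[O]\in Y$ for some completion $O$ of $\tau$.

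Give this agent the order $O$. Any new edge of the majority graph lies on a deleted pair and agrees with $O$. So $G[O]$ completes the new majority graph. Repeating this for each agent yields a complete profile whose majority graph is in $Y$. Hence majority graphs are exact, and it suffices to inspect the constant number of completions of $M(P)$.

Now suppose there is an obstruction. Choose one, $(G,\tau)$, with as few open pairs as possible. It has at least one. Take one agent of weight 1 with order $\tau$, and add complete agents with margin 2 on the edges of $G$ and 0 on its open pairs. This profile has majority graph $G$, and its completions induce only the tournaments $G[O]$. So majority graphs are not exact.

Minimality gives two further properties.

*(a) If $T\in Y$ completes $G$, then there are two edges of $T\setminus G$ that no completion of $\tau$ contains together.*

Take $e\in T\setminus G$, and let $\tau'$ be the transitive closure of $\tau\cup\{e\}$. If $\tau'$ contains the reverse of an edge of $T\setminus G$, we are done. Otherwise, add to $G$ all edges of $T\setminus G$ that lie in $\tau'$, obtaining $G'$. The open pairs of $G'$ are unrevealed in $\tau'$, and $T$ completes $G'$. Also, $G'[O]=G[O]\notin Y$ for every completion $O$ of $\tau'$. So $(G',\tau')$ is an obstruction with fewer open pairs, a contradiction.

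*(b) There are a completion $T^*\in Y$ of $G$ and completions $O_1,O_2$ of $\tau$ such that each edge of $T^*\setminus G$ lies in $O_1$ or in $O_2$.*

Take a completion $T\in Y$ of $G$ and an edge $e\in T\setminus G$. By minimality, $(G\cup\{e\},\tau)$ is not an obstruction. So $T^*=(G\cup\{e\})[O_1]$ is in $Y$ for some completion $O_1$ of $\tau$. Let $O_2$ be any completion of $\tau$ containing $e$.

The problem is clearly in NP. We reduce from Partition (Garey and Johnson 1979). Given positive integers $k_i$ with sum $2k$, create for each $i$ an agent with weight $k_i$ and partial order $\tau$. By Lemma 1, add complete agents whose own margins are $2k+1$ on the edges of $G$ and 1 on the edges of $T^*\setminus G$. The total weight is odd, and every completion induces a completion of $G$.

If the integers can be split evenly, give one half the order $O_1$ and the other half $O_2$. By (b), the majority graph is $T^*$.

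Conversely, suppose a completion induces $T\in Y$. Each edge of $T\setminus G$ needs the support of incomplete agents of total weight at least $k$. For the two edges given by (a), the sets of such supporters are disjoint. Each therefore has weight exactly $k$, which gives a partition. $\Box$

Thus, unless P = NP, whenever the incomplete majority graph can give a wrong answer to one of these questions, no polynomial algorithm answers it correctly on all weighted profiles.

**Example 3.** Corollary 3 does not extend to weights. Let $f$ be any Condorcet-consistent majority-graph rule and let $m\ge3$. Take a tournament in which a cycle $a\to b\to c\to a$ beats all other candidates. Choose a winner $A$, and rotate the names so that $A\notin\{a,c\}$. Delete $b\to c$ and $c\to a$ to obtain $G$, and let $\tau$ consist of $a>b$. Every $G[O]$ has $a$ or $c$ as its Condorcet winner. This is an obstruction for the set of tournaments that $A$ wins, so the weighted possible winner problem is NP-complete.

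## Strong and fair strong possible winners

We apply Theorem 4 to the two problems left open by Pini et al. (2008).

**Theorem 5.** *Consider weighted profiles with a fixed number $m\ge2$ of candidates.*

1. *Deciding whether $A\in SP(P)$ is polynomial for $m\le4$ and coNP-complete for $m\ge5$.*
2. *Deciding whether $A\in FSP(P)$ is polynomial for $m\le5$ and coNP-complete for $m\ge6$.*

**Proof:** Let $Y$ be the set of tournaments in which $A$ wins in no agenda or, for the second item, in no balanced agenda. The complement of our problem is $\mathrm{Poss}(Y)$.

*Polynomial cases.* Call a set of edges with a common tail, or with a common head, a *star*. Suppose $Y$ consists of the tournaments containing at least one star from some list. Then $Y$ has no obstruction, since by (F2) one completion of $\tau$ orients all the open pairs of a star as required.

For $m\le4$, we have $A\notin TC(T)$ exactly when another candidate is a Condorcet winner or $A$ loses to everyone. These are star conditions. For $m\le3$, all agendas are balanced.

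For $m\in\{4,5\}$, we claim that $A$ wins in no balanced agenda exactly when another candidate is a Condorcet winner or $A$ loses to at least $m-2$ candidates. These are again star conditions. Each prevents $A$ from winning, the second because $A$ must win at least two votes.

If neither holds, at most two candidates beat $A$. If none does, $A$ wins in every agenda. Otherwise, let $C$ be the only candidate that beats $A$, or the winner of the vote between the two. As $C$ is not a Condorcet winner, it loses to some $B$, and $A$ beats $B$. In one half of the agenda, put $B$ and the candidates that beat $A$, with $B$ entering last. Put the remaining candidates in the other half. Both halves have two or three leaves, so the agenda is balanced, and $A$ wins.

*Hard cases.* It suffices to find $T\in Y$ with disjoint edges $x\to x'$ and $y\to y'$ such that reversing either or both gives a tournament outside $Y$. Delete these edges to obtain $G$, and let $\tau$ consist of $x'>y$ and $y'>x$. No completion of $\tau$ contains both deleted edges, so $(G,\tau)$ is an obstruction. In the constructions below, unnamed candidates lose to all named ones.

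For $m\ge5$, take a cycle $C\to E\to D\to C$ whose members beat $A$ and $B$, and let $A$ beat $B$. Then $A\notin TC(T)$. Use the edges $C\to A$ and $D\to B$. If the second is reversed, there is a path $A,B,D,C,E$. If only the first is reversed, there is a path $A,C,E,D,B$. In both cases $A$ is in the top cycle. This proves the first item.

For $m\ge9$, the same construction proves the second item. A balanced tree then has a leaf of depth at least four. Put the last candidate of the path at this leaf. Going up from it, put the preceding candidates of the path, in reverse order, one in each of the first four sibling subtrees. Then $A$ wins.

For $6\le m\le8$, take the same cycle and three candidates $A,B,B'$, with $A\to B$, $A\to B'$ and $B\to B'$. The members of the cycle beat these three, except that $B$ beats $C$. A shortest path from $A$ to $D$ has length four. A balanced agenda has depth three, so its winner reaches every candidate in at most three steps. Hence $T\in Y$.

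Use the edges $D\to B'$ and $E\to B$. If the first is reversed, $A$ wins in the agenda

$$((B,(C,E)),\ (A,(B',D))).$$

If only the second is reversed, $A$ wins in the agenda

$$(((B,C),(E,D)),\ (A,B')).$$

Both agendas are balanced and have two leaves of depth two. Any additional candidates can be inserted as first opponents at those leaves. $\Box$

## Related work

The closest work is that of Pini et al. (2008), from which we take the model and the comparison between profiles and majority graphs. Their hardness results use weights and concern the families of all agendas and of all balanced agendas. Their Partition reduction, which builds on those of Conitzer and Sandholm (see Conitzer, Sandholm, and Lang 2007), is the model for the one in Theorem 4. Its obstruction is the one in Example 3. Pini et al. (2011) give further cases in which majority graphs yield incorrect winners. Lang et al. (2012) prove further hardness results for weighted voting trees.

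Possible and necessary winners were introduced by Konczak and Lang (2005). Without weights, Xia and Conitzer (2011) prove that possible winners are hard to compute for several rules, including Copeland and a class of voting trees that contains the balanced ones. Lemma 2 adapts their technique, in which raising one candidate forces the candidates of a triple to rise as well. Bredereck et al. (2017) prove hardness for the amendment procedure, and Yang (2023) does so for the two-stage majoritarian rule. These are many-one reductions tailored to particular rules. Theorem 1 uses a Turing reduction, and its adaptive layering argument removes the dependence on the rule.

Yang also shows that necessary winners are easy to compute for the two-stage majoritarian rule, which selects from the top cycle. Hence Theorem 1 has no counterpart for necessary winners unless P = NP.

Classifications of a whole family of rules are known for scoring rules. Betzler and Dorn (2010) and Baumeister and Rothe (2012) show that the unweighted possible winner problem is NP-complete for all nontrivial pure scoring rules except plurality and veto. Hemaspaandra and Hemaspaandra (2007) classify weighted manipulation. Theorem 1 shows that majority-graph rules within the top cycle have no tractable exception of this kind.

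When the input is an incomplete majority graph, possible winners are easy to compute for the top cycle (Lang et al. 2007), and for Copeland and the uncovered set (Aziz et al. 2015). So the transitivity of individual preferences is essential to Theorem 1.

Walsh (2008) decides in polynomial time whether one fixed candidate is the Condorcet winner of every completion, and whether no completion has a Condorcet winner. Theorem 3 treats a different question, since the Condorcet winner may vary with the completion. The proof of Theorem 2 follows the pivotal-voter approach to Arrow's theorem (Barberà 1980), but works with the restricted and differing domains that the agents' partial orders leave available.

## Conclusions

We have studied whether the difficulty of reasoning with incomplete preferences can be avoided by a suitable choice of agenda or of majority-graph rule. For electorates of odd total weight, we have shown that:

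- without weights, computing possible winners is NP-hard under Turing reductions for every majority-graph rule that selects from the top cycle, and hence for every Pareto-efficient one;
- without weights, it is easy to test whether the agenda can still matter, and some Condorcet-consistent rules have easily computed possible winners;
- with weights and a fixed number of candidates, asking whether some completion has a given majority-graph property is either answered exactly by the incomplete majority graph or NP-complete.

Theorem 1 does not cover rules that use the sizes of the majorities, such as Schulze's rule or ranked pairs. Its proof resets the margins in every round, and this could change the winners of such a rule. It remains open whether every rule of that kind that selects from the top cycle is also hard without weights. The proof also needs an unbounded number of agents, and we do not know whether a constant number suffices for all the rules it covers.

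## References

Aziz, H.; Brill, M.; Fischer, F.; Harrenstein, P.; Lang, J.; and Seedig, H. G. 2015. Possible and necessary winners of partial tournaments. *Journal of Artificial Intelligence Research* 54.

Barberà, S. 1980. Pivotal voters: A new proof of Arrow's theorem. *Economics Letters* 6.

Baumeister, D., and Rothe, J. 2012. Taking the final step to a full dichotomy of the possible winner problem in pure scoring rules. *Information Processing Letters* 112.

Betzler, N., and Dorn, B. 2010. Towards a dichotomy for the possible winner problem in elections based on scoring rules. *Journal of Computer and System Sciences* 76.

Brandt, F.; Geist, C.; and Harrenstein, P. 2016. A note on the McKelvey uncovered set and Pareto optimality. *Social Choice and Welfare* 46.

Bredereck, R.; Chen, J.; Niedermeier, R.; and Walsh, T. 2017. Parliamentary voting procedures: Agenda control, manipulation, and uncertainty. *Journal of Artificial Intelligence Research* 59.

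Conitzer, V.; Sandholm, T.; and Lang, J. 2007. When are elections with few candidates hard to manipulate? *Journal of the ACM* 54.

Debord, B. 1987. Caractérisation des matrices des préférences nettes et méthodes d'agrégation associées. *Mathématiques et Sciences Humaines* 97.

Garey, M. R., and Johnson, D. S. 1979. *Computers and Intractability*. Freeman.

Hemaspaandra, E., and Hemaspaandra, L. A. 2007. Dichotomy for voting systems. *Journal of Computer and System Sciences* 73.

Konczak, K., and Lang, J. 2005. Voting procedures with incomplete preferences. In *IJCAI Workshop on Advances in Preference Handling*.

Lang, J.; Pini, M. S.; Rossi, F.; Venable, K. B.; and Walsh, T. 2007. Winner determination in sequential majority voting. In *Proc. IJCAI*.

Lang, J.; Pini, M. S.; Rossi, F.; Salvagnin, D.; Venable, K. B.; and Walsh, T. 2012. Winner determination in voting trees with incomplete preferences and weighted votes. *Autonomous Agents and Multi-Agent Systems* 25.

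McGarvey, D. C. 1953. A theorem on the construction of voting paradoxes. *Econometrica* 21.

Miller, N. R. 1977. Graph-theoretical approaches to the theory of voting. *American Journal of Political Science* 21.

Pini, M. S.; Rossi, F.; Venable, K. B.; and Walsh, T. 2008. Dealing with incomplete agents' preferences and an uncertain agenda in group decision making via sequential majority voting. In *Proc. KR*. arXiv:0909.4441.

Pini, M. S.; Rossi, F.; Venable, K. B.; and Walsh, T. 2011. Possible and necessary winners in voting trees: Majority graphs vs. profiles. In *Proc. AAMAS*.

Walsh, T. 2008. Complexity of terminating preference elicitation. In *Proc. AAMAS*. arXiv:0903.1137.

Xia, L., and Conitzer, V. 2011. Determining possible and necessary winners under common voting rules given partial orders. *Journal of Artificial Intelligence Research* 41.

Yang, Y. 2023. On the complexity of the two-stage majoritarian rule. In *Proc. AAMAS*. arXiv:2301.04009.
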